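# HOW BAD IS THE UNIVARIATE SEARCH FOR THE MINIMAX LOCATION PROBLEM WITH SET-UP COSTS?

Claude

*Autonomous unpublished manuscript*

Abstract — *We consider Drezner's minimax problem with k ≥ 2 facilities, positive weights and non-negative set-up costs. His univariate search relocates one facility at a time, and his example of a rectangle shows that it may miss the optimum. We bound the resulting loss. If each weight is a demand factor times a facility factor, the cost is at most √(2k/(k+1)) times the optimum. This ratio is attained in every dimension n ≥ k, and for two facilities it is attained by the rectangle with sides 1 and √2. For the same weights, a solution that no two facilities can jointly improve is within the ratio √(2(k−1)/k), attained for n ≥ k−1, and one that no three can improve is optimal. If the weights are within a factor W ≥ 3 of product form, the worst ratio of the univariate search is exactly W in every dimension. For unrestricted weights, even moving k−1 facilities at a time guarantees no finite ratio.*

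Keywords: Facility location, minimax, univariate search, worst-case analysis.

## INTRODUCTION

We study the model of Drezner [3], in which $k\ge2$ new facilities serve $m$ demand points in $R^n$. Several demand points may share a location.

Let

$P_i$ for $i=1,\ldots,m$ be the demand points;

$X=(X_1,\ldots,X_k)$ be the vector of facility sites;

$w_{ij}>0$ be the weight of facility $j$ for demand point $i$;

$g_i\ge0$ be the set-up cost of demand point $i$.

With $\|\cdot\|$ the Euclidean norm, the function to be minimized is

$$F(X)=\max_{1\le i\le m}F_i(X),\qquad F_i(X)=\sum_{j=1}^k w_{ij}\|P_i-X_j\|+g_i. \tag{1}$$

We write $X^*$ for an optimal vector and $F^*=F(X^*)$.

The univariate search of [3] optimizes the facilities in turn, each with the others held fixed. Theorem 4 of [3] states that its steps tend to zero. An example on the vertices of a rectangle then shows that its limit need not be optimal. The size of the loss is not estimated there, and we know of no later estimate.

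Call $X$ *$p$-stable* if $F$ cannot be decreased by relocating at most $p$ facilities simultaneously. We shall see that the limiting values of the univariate search, over all starting points, are exactly the values of the 1-stable vectors.

We say that the weights have *spread at most $W$* if there are positive numbers $u_i$ and $v_j$ such that

$$u_iv_j\le w_{ij}\le Wu_iv_j\quad\text{for all } i,j,\qquad \sum_j v_j=1. \tag{2}$$

Every problem satisfies (2) for some $W$. When $W=1$ we speak of *product weights*. The rectangle of [3] has product weights. So does the ambulance application of [3], if the relative urgency of the two trips is the same for all patients.

We obtain the following exact worst-case values of $F(X)/F^*$.

| Weights | Vector $X$ | Worst ratio | Attained for |
|---|---|---|---|
| product | 1-stable | $\sqrt{2k/(k+1)}$ | $n\ge k$ |
| product | 2-stable | $\sqrt{2(k-1)/k}$ | $n\ge k-1$ |
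| product | 3-stable | $1$ | all $n$ |
| spread at most $W$, where $W\ge3$ | 1-stable | $W$ | all $n$ |

Each entry is an upper bound in every dimension, for any number of demand points and any non-negative set-up costs.

It is well known that coordinate descent can stall on a non-differentiable convex function; *see* [7] for conditions that exclude this. The worst ratio of a local to a global optimum is called the locality gap in [1], where discrete minisum problems are treated. The closest geometric result is due to Fekete and Meijer [5]: restricting the Weber point to the given points costs a factor of at most $\sqrt2$. After an inversion, this gives inequality (3) below with $\rho=\sqrt2$ when the facilities stand on active demand points. Their constant is improved in fixed dimension in [4], by means of the largest mean distance on a sphere. Our constants depend instead on the number of facilities, and the facilities need not stand on demand points. In the last two sections we use the distributions of largest mean distance studied by Björck [2].

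## STABLE VECTORS

A search started at a 1-stable vector stays there, because the single facility problem has a unique solution [3, Theorem 2]. Conversely, the iterates of any search are bounded. Let $X$ be an accumulation point. Since the steps tend to zero [3, Theorem 4], there is a subsequence of rounds in which all $k$ intermediate vectors tend to $X$. The $j$-th of these vectors cannot be improved by moving facility $j$, and by continuity neither can $X$. Thus $X$ is 1-stable, and the values of the search decrease to $F(X)$.

Demand point $i$ is *active* at $X$ if $F_i(X)=F(X)$. The first lemma is a form of the familiar convex hull property [8].

LEMMA 1: *$X$ is 1-stable if and only if every $X_j$ lies in the convex hull $C$ of the active demand points.*

*Proof:* If $X_j\notin C$, a short move of $X_j$ toward the nearest point of $C$ decreases its distance to every active point, and so decreases $F$. Suppose $X_j\in C$ and let $Y$ be any site. The function $\|P-Y\|^2-\|P-X_j\|^2$ is affine in $P$ and non-negative at $P=X_j$. It is therefore non-negative at some active point, so moving $X_j$ to $Y$ does not decrease $F$.

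Q.E.D.

LEMMA 2: *Assume product weights.*

(a) *A non-empty set $J$ of facilities cannot be relocated so as to decrease $F$ if and only if the sites $X_j$, $j\in J$, all minimize one function*
$$L(Y)=\sum_{i\text{ active}}\lambda_i\|P_i-Y\|,$$
*where the $\lambda_i$ are non-negative and not all zero.*

(b) *If such a function has two distinct minimizers $Y$ and $Y'$, then every $P_i$ with $\lambda_i>0$ lies on the line $YY'$. Each of the two closed rays that remain when the open segment $(Y,Y')$ is removed from this line contains such a point.*

*Proof:* (a) A point minimizes the maximum of finitely many finite convex functions if and only if it minimizes a convex combination of those active there. This follows from the formula for the subdifferential of a maximum [6]. As a function of the sites in $J$, the combination $\sum_i\alpha_iF_i$ is a constant plus $\sum_{j\in J}v_jL(X_j)$, with $\lambda_i=\alpha_iu_i$.

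(b) $L$ is constant on $[Y,Y']$, so each of its convex terms is affine there. Hence every $P_i$ with $\lambda_i>0$ lies on one of the two rays. If all lay on the same ray, $L$ would be strictly monotone on the segment.

Q.E.D.

The next lemma removes the demand factors and the set-up costs. Define
$$O=\sum_jv_jX_j^*,\qquad U(P)=\sum_jv_j\|P-X_j\|.$$

LEMMA 3: *Assume* (2) *and let $\rho\ge1$. If some demand point $P$ active at $X$ satisfies*
$$U(P)\le\rho\,\|P-O\|, \tag{3}$$
*then $F(X)\le W\rho F^*$.*

*Proof:* Let $P=P_i$. By (2) and the triangle inequality, $F_i(X^*)\ge u_i\|P_i-O\|+g_i$. Since $g_i\ge0$,
$$F(X)=F_i(X)\le Wu_iU(P_i)+g_i\le W\rho\,F_i(X^*)\le W\rho F^*.$$

Q.E.D.

For product weights, the first inequality of this proof shows that it is optimal to put all facilities at $O$. These problems reduce to a single facility problem, and yet the univariate search can fail on them.

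## TWO INEQUALITIES

We shall obtain (3) from the Cauchy–Schwarz inequality with suitable coefficients. For a parameter $c>0$, define
$$e_j=c+2v_j,\qquad \beta_{jh}=\frac{v_he_h}{e_j+e_h}\quad\text{for } h\ne j. \tag{4}$$
Note that $0<\beta_{jh}<v_h$.

LEMMA 4: *There is an index $j$ such that*
$$\sum_{h\ne j}\beta_{jh}\|X_j-X_h\|^2\le\|X_j-O\|^2. \tag{5}$$

*Proof:* By (4), $v_j\beta_{jh}+v_h\beta_{hj}=v_jv_h$. With $\bar X=\sum_jv_jX_j$, we get
$$\sum_jv_j\sum_{h\ne j}\beta_{jh}\|X_j-X_h\|^2=\sum_{j<h}v_jv_h\|X_j-X_h\|^2=\sum_jv_j\|X_j-\bar X\|^2\le\sum_jv_j\|X_j-O\|^2 .$$

Q.E.D.

Let $S$ be a proper subset of $\{1,\ldots,k\}$ that contains $j$, and put $\omega=\sum_{h\in S}v_h$. Define
$$E_j(S)=\frac{\omega^2}{1-\sum_{h\notin S}\beta_{jh}}+\sum_{h\notin S}\frac{v_h^2}{\beta_{jh}}.$$

LEMMA 5: *Suppose that $v_h\le c$ for all $h\notin S$. Let $y$ be the arithmetic mean of these $v_h$, and let $e=c+2y$. Then*
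$$E_j(S)\le1+\frac{(1-\omega)\,e_j^2}{e\,(e_j+\omega e)}. \tag{6}$$

*Proof:* For $b>0$ put $\varphi_b(s)=s/(b+2s)$, and let $a=e_j+c$. By (4),
$$v_h^2/\beta_{jh}=v_h+e_j\varphi_c(v_h),\qquad \beta_{jh}=v_h-e_j\varphi_a(v_h).$$
With $G=e_j\sum_{h\notin S}\varphi_a(v_h)$, this yields
$$E_j(S)=1-\omega+e_j\sum_{h\notin S}(\varphi_c-\varphi_a)(v_h)+\left\{G+\frac{\omega^2}{\omega+G}\right\}. \tag{7}$$
The term in braces increases with $G\ge0$.

We have $\varphi_b''(s)=-4b/(b+2s)^3$, so $\varphi_a$ is concave. The quantity $b/(b+2s)^3$ decreases in $b$ for $b\ge s$, and $a\ge2c$. Hence for $0\le s\le c$,
$$\frac a{(a+2s)^3}\le\frac c{4(c+s)^3}\le\frac c{(c+2s)^3},$$
where the last step uses $c+2s\le\frac32(c+s)$. Thus $\varphi_c-\varphi_a$ is concave on $[0,c]$.

By Jensen's inequality, (7) does not decrease when every $v_h$, $h\notin S$, is replaced by $y$. After this replacement $G=(1-\omega)e_j/(e_j+e)$, and (7) becomes
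$$1+\frac{(1-\omega)e_j}{e}-\frac{\omega G}{\omega+G}=1+(1-\omega)e_j\left[\frac1e-\frac\omega{e_j+\omega e}\right].$$
This is the right side of (6).

Q.E.D.

## THE UNIVARIATE SEARCH

THEOREM 1: *If the weights have spread at most $W$, every 1-stable vector satisfies*
$$F(X)\le W\sqrt{\frac{2k}{k+1}}\;F^*.$$
*For $W=1$ and every $n\ge k$, equality is attained with $F^*>0$.*

*Proof:* Take $c=1$ and let $j$ satisfy (5). Put $\beta_{jj}=1-\sum_{h\ne j}\beta_{jh}>0$ and
$$q(P)=\sum_{h=1}^k\beta_{jh}\|P-X_h\|^2-\|P-O\|^2.$$
The coefficients $\beta_{jh}$ sum to 1, so $q$ is affine. By (5), $q(X_j)\le0$. By Lemma 1 there is then an active point $P$ with $q(P)\le0$. For this point the Cauchy–Schwarz inequality gives
$$U(P)^2\le\Big(\sum_h\frac{v_h^2}{\beta_{jh}}\Big)\Big(\sum_h\beta_{jh}\|P-X_h\|^2\Big)\le E_j(\{j\})\,\|P-O\|^2 .$$

Write $v=v_j$ and apply Lemma 5 with $S=\{j\}$. Here $\omega=v$, $e_j=1+2v$ and $e=(k+1-2v)/(k-1)$. Therefore
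$$E_j(\{j\})\le1+\frac{(k-1)^2(1-v)(1+2v)^2}{D},$$
where
$$D=(k+1-2v)\big[k-1+(3k-1)v-2v^2\big]=k^2-1+(3k^2+1)v-8kv^2+4v^3.$$
Since $(1-v)(1+2v)^2=1+3v-4v^3$, we have
$$D-(k^2-1)(1-v)(1+2v)^2=4v(1-kv)^2\ge0.$$
Hence $E_j(\{j\})\le1+(k-1)/(k+1)=2k/(k+1)$, and Lemma 3 gives the bound.

For equality take $w_{ij}=1$ and $g_i=0$. Let $X_1,\ldots,X_k$ be the vertices of a regular simplex in $R^{k-1}$, centered at the origin, with squared edge length $k(k+2)$. Then $\|X_j\|^2=(k-1)(k+2)/2$. Let $N$ be a unit vector orthogonal to $R^{k-1}$, and take the $2k$ demand points $X_j\pm N$.

Each demand point is at distance 1 from one facility and at distance $k+1$ from the others. All are therefore active, with value $1+(k-1)(k+1)=k^2$, and $X$ is 1-stable by Lemma 1. Putting every facility at the origin costs $k\sqrt{k(k+1)/2}$. The quotient of the two costs is $\sqrt{2k/(k+1)}$.

Q.E.D.

For $k=2$ the demand points form a rectangle with sides $2$ and $2\sqrt2$, and the facilities stand at the midpoints of the short sides. The ratio is $2/\sqrt3$. With these proportions, the example of [3] is thus a worst case among all two-facility problems with product weights, in any dimension.

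## MOVING TWO AND THREE FACILITIES

A natural remedy is to optimize pairs of facilities. For product weights this improves the guarantee only to that of the univariate search with one facility fewer.

THEOREM 2: *For product weights, every 2-stable vector satisfies*
$$F(X)\le\sqrt{\frac{2(k-1)}k}\;F^*.$$
*For every $n\ge k-1$, equality is attained with $F^*>0$.*

*Proof:* Suppose first that the facilities occupy at most two sites. Apply Lemma 2(a) to a pair of facilities that covers these sites. The resulting function $L$ is minimized by all $k$ facilities, so $X$ is optimal by the same lemma.

Otherwise, Lemma 2 gives the following property:

(R) For any two distinct sites, each of the two outer closed rays of the line through them contains an active demand point.

We deduce (3) from (R) alone. Merging coincident facilities and adding their factors $v_j$ changes neither $U$ nor (R), and the claimed constant increases with $k$. Keeping $O$ fixed, we may therefore assume that the sites are distinct, that $k\ge3$, and that $v_1\ge v_2\ge\cdots\ge v_k$.

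Take $c=1-2/k$, so that our aim is (3) with $\rho^2=1+c$. Let $j$ satisfy (5). Put $l=1$ if $j\ne1$, and $l=2$ if $j=1$. Define
$$S=\{j,l\},\qquad\omega=v_j+v_l,\qquad Z=(v_jX_j+v_lX_l)/\omega,$$
$$\alpha'=\beta_{jl}\,\omega^2/v_l^2,\qquad\alpha''=1-\sum_{h\notin S}\beta_{jh},\qquad\alpha=\min\{\alpha',\alpha''\}>0,$$
$$q(P)=\alpha\|P-Z\|^2+\sum_{h\notin S}\beta_{jh}\|P-X_h\|^2-\|P-O\|^2 .$$

Since $\alpha\le\alpha''$, the function $q$ is concave. Since $\alpha\le\alpha'$ and $\|X_j-Z\|=(v_l/\omega)\|X_j-X_l\|$, inequality (5) gives $q(X_j)\le0$. The site $X_j$ lies between the two active points that (R) provides on the line $X_jX_l$. By concavity one of them, say $P$, has $q(P)\le0$.

As $P$ lies on an outer ray,
$$v_j\|P-X_j\|+v_l\|P-X_l\|=\omega\|P-Z\|.$$
The Cauchy–Schwarz inequality now gives $U(P)^2\le E\,\|P-O\|^2$, where
$$E=\frac{\omega^2}\alpha+\sum_{h\notin S}\frac{v_h^2}{\beta_{jh}} .$$
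It remains to show that $E\le1+c$.

*Case 1: $\alpha'\le\alpha''$.* By the concavity of $s/(c+2s)$, we have $\sum_{h=1}^k v_h/e_h\le1/(c+2/k)=1$. Hence
$$E=\sum_{h\ne j}\frac{v_h^2}{\beta_{jh}}=1-2v_j+e_j\sum_{h=1}^k\frac{v_h}{e_h}\le1-2v_j+e_j=1+c .$$

*Case 2: $\alpha'>\alpha''$.* We first show that $j=1$. If not, $v_l$ is the largest factor. Then $\beta_{jh}\le v_he_l/(e_j+e_l)$ for all $h\ne j$, and $e_lv_j/v_l\le e_j$. Consequently
$$\alpha'+\sum_{h\notin S}\beta_{jh}\le\frac{e_l}{e_j+e_l}\Big(\frac{\omega^2}{v_l}+1-\omega\Big)=\frac{e_l+\omega e_lv_j/v_l}{e_j+e_l}\le1,$$
which contradicts $\alpha'>\alpha''$.

Thus $S=\{1,2\}$ and $E=E_1(S)$. Lemma 5 applies, because $v_h\le1/3\le c$ for $h\ge3$. The mean $y$ of $v_3,\ldots,v_k$ satisfies $y\le v_2$ and $y\le1/k$. Put $z=2(1-ky)$, so that $0\le z\le2$. Then
$$e=1-\frac zk,\qquad1-\omega=c\Big(1-\frac z2\Big),\qquad\omega=\frac z2+\frac{2-z}k .$$
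Also $v_1\le1-(k-1)y$, which means that $e_1\le e+z$. The right side of (6) increases with $e_1$ when $e$ and $\omega$ are fixed. It is therefore enough to prove that
$$\Delta=e(e+z+\omega e)-\Big(1-\frac z2\Big)(e+z)^2\ge0 .$$
Substituting for $\omega$ gives
$$\Delta=\frac{e^2(2-z)}k-(1-e)(ez+z^2)+\frac{z^3}2 .$$
Since $1-e=z/k$,
$$k\Delta=e^2(2-z)-ez^2+\Big(\frac k2-1\Big)z^3 .$$
If $z\le4/3$, then $2-z\ge z/2$, and so $k\Delta\ge\frac z2(e-z)^2\ge0$. If $z>4/3$, we drop the first term and use $k\ge3$:
$$k\Delta\ge z^2\Big[\Big(\frac k2-1+\frac1k\Big)z-1\Big]\ge z^2\Big[\frac56z-1\Big]>0 .$$
Lemma 3 now gives the bound.

For equality let $P_1,\ldots,P_k$ be the vertices of a regular simplex with unit edges. Take $w_{ij}=1$, $g_i=0$ and $X_j=P_j$. All demand points are active, with value $k-1$. Both $X_j$ and $X_l$ minimize $\|P_j-Y\|+\|P_l-Y\|$, so $X$ is 2-stable by Lemma 2(a). Putting every facility at the center costs $k\sqrt{(k-1)/(2k)}$, and the quotient is $\sqrt{2(k-1)/k}$.

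Q.E.D.

The ratios for one and for two facilities both tend to $\sqrt2$ as $k$ grows. With three facilities the loss disappears.

THEOREM 3: *For product weights, every 3-stable vector is optimal.*

*Proof:* The case of at most two occupied sites was settled in the proof of Theorem 2. Otherwise let $X_a$ and $X_b$ be two sites at the greatest distance, and let $X_h$ be any third site. By Lemma 2(a) the three sites minimize a common function $L$. By Lemma 2(b), a demand point with $\lambda_i>0$ lies on all three lines $X_aX_b$, $X_aX_h$ and $X_bX_h$. The three sites are therefore collinear.

It follows that all facilities lie on the segment $[X_a,X_b]$. By convexity they all minimize the function $L$ belonging to the pair $\{a,b\}$. By Lemma 2(a), $X$ is optimal.

Q.E.D.

## GENERAL WEIGHTS

We now show that the square root in Theorem 1 can be dropped once $W\ge3$.

Let $X$ be 1-stable. Among the probability vectors on the active demand points, let $\nu$ maximize $\sum_{i,i'}\nu_i\nu_{i'}\|P_i-P_{i'}\|$, as in [2]. Call the maximum $M$, and put $V(Y)=\sum_i\nu_i\|P_i-Y\|$.

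The first order conditions for $\nu$ state that $V(P_i)\le M$ for every active $i$, with equality when $\nu_i>0$. Putting mass $1/2$ on each of two active points shows that their distance is at most $2M$. By Lemma 1 and convexity, for every $j$ and every active $i$,
$$V(X_j)\le M,\qquad\|P_i-X_j\|\le2M. \tag{8}$$

THEOREM 4: *If the weights have spread at most $W$, where $W\ge3$, every 1-stable vector satisfies $F(X)\le WF^*$.*

*Proof:* Fix $j$. Put $t_i=w_{ij}/(u_iv_j)\in[1,W]$ and $\theta=\sum_i\nu_i(t_i-1)\ge0$. Define
$$A=\sum_i\nu_it_i\|P_i-X_j\|,\qquad B=\sum_i\nu_it_i\|P_i-X_j^*\|.$$
We claim that $A\le WB$. By (8),
$$A\le WM\qquad\text{and}\qquad A\le(1+2\theta)M.$$

Let $s$ be the distance from $X_j^*$ to the nearest $P_i$ with $\nu_i>0$. Then $B\ge V(X_j^*)+\theta s$. Since $V$ equals $M$ at that nearest point and is 1-Lipschitz, $V(X_j^*)+s\ge M$. The triangle inequality through $X_j^*$, applied in the definition of $M$, gives $V(X_j^*)\ge M/2$.

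If $\theta\ge1$, then $B\ge M$ and the claim follows. If $\theta<1$, then
$$B\ge\theta\,[V(X_j^*)+s]+(1-\theta)V(X_j^*)\ge(1+\theta)M/2,$$
and hence
$$A\le(1+2\theta)M\le3(1+\theta)M/2\le WB.$$

Multiply the claim by $v_j$, sum over $j$, and add the non-negative set-up costs. This yields
$$\sum_i\frac{\nu_i}{u_i}F_i(X)\le W\sum_i\frac{\nu_i}{u_i}F_i(X^*).$$
In these sums $F_i(X)=F(X)$ and $F_i(X^*)\le F^*$.

Q.E.D.

The following examples show that Theorem 4 is sharp, and that Theorem 3 fails for general weights.

THEOREM 5: *Let $n\ge1$, $k\ge2$ and $W\ge1$. There are problems with $F^*>0$ of each of the following kinds.*

(a) *The spread is at most $W$, and a 1-stable vector has $F(X)\ge WF^*$.*

(b) *The spread is at most $W$, and a $p$-stable vector has*
$$F(X)\ge\Big[W-\frac{(W-1)\,p}{\lfloor k/2\rfloor}\Big]F^*,$$
*for any prescribed $p$ with $1\le p\le\lfloor k/2\rfloor$.*

(c) *The spread is unrestricted, and a $(k-1)$-stable vector has $F(X)/F^*$ larger than any prescribed number.*

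*Proof:* All points are placed on a coordinate axis. The stability arguments allow moves anywhere in $R^n$.

(a) Divide the facilities into groups $K_0$ and $K_1$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $v_j$ be constant on each group, with sum $1/2$ over each. Take demand points at 0 and 1, without set-up costs. The point at $t\in\{0,1\}$ has weight $Wv_j$ for $j\in K_t$, and weight $v_j$ otherwise.

Let $X$ place $K_0$ at 1 and $K_1$ at 0. Both demand points have value $W/2$, so $X$ is 1-stable by Lemma 1. Interchanging the two groups gives both the value $1/2$.

(b) For every set $J$ of $p$ facilities, take a copy of these two demand points in which each $j\in J$ has weight $v_j$ at both points. At $X$ every demand point has value at least $\frac12[W-(W-1)p/\lfloor k/2\rfloor]$. After the interchange it has value $1/2$.

When only the facilities of $J$ move, the sum of the two functions belonging to $J$ is a constant plus $\sum_{j\in J}v_j(\|X_j\|+\|X_j-1\|)$. This is already minimal at $X$, so the two functions cannot both decrease. Now multiply the weights of each demand point by a factor $u_i$ that makes its value at $X$ equal to 1. All points become active, $X$ is $p$-stable, and the stated ratio follows.

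(c) Let $0<\varepsilon<1$. Choose $s_1,\ldots,s_k\in\{-1,1\}$, not all equal. For each $l$ choose $l'$ with $s_{l'}=-s_l$, and introduce two demand points:

- $B_l$, located at $s_{l'}$, has weight 1 for facility $l'$, weight $\varepsilon$ for the others, and no set-up cost.
- $A_l$, located at $s_l$, has weight 1 for facility $l$, weight $\varepsilon$ for $l'$, weight $\varepsilon^2$ for the others, and set-up cost $(k-2)(\varepsilon-\varepsilon^2)$.

Let $X$ place all facilities at 0. All $2k$ demand points have value $1+(k-1)\varepsilon$. If facility $l$ stays fixed, then $F_{A_l}+\varepsilon F_{B_l}$ is a constant plus a positive combination of the terms $\|X_j-1\|+\|X_j+1\|$, $j\ne l$. This is minimal at $X$, so $X$ is $(k-1)$-stable. On the other hand, placing each facility $j$ at $s_j$ costs at most $2(k-1)\varepsilon$. The ratio tends to infinity as $\varepsilon\to0$.

Q.E.D.

By Theorems 4 and 5(b), when $W\ge3$ and $p/k\to0$, the worst ratio of $p$-stable vectors tends to $W$, the same as for the univariate search.

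## A DISCUSSION ON THE PLANAR PROBLEM

Theorems 3, 4 and 5 apply in the plane for every $k$. The extremal examples of Theorems 1 and 2 are planar for $k=2$ and $k\le3$ respectively. For planar problems with equally weighted demand points and no set-up costs, we can also find the worst case over all $k$.

THEOREM 6: *Let $n=2$, $w_{ij}=v_j$ and $g_i=0$. Every 1-stable vector satisfies $F(X)\le(4/\pi)F^*$. No smaller constant is valid for all $k$, even for 2-stable vectors.*

*Proof:* Scale the weights so that $\sum_jv_j=1$. By (8),
$$F(X)=\sum_i\nu_iF_i(X)=\sum_jv_jV(X_j)\le M.$$
All demand points lie in the disc of radius $F^*$ about $O$. It remains to use the classical fact [2] that two independent, identically distributed points of the unit disc have mean distance at most $4/\pi$.

We recall its proof. Replace each point by a random endpoint of a chord through it, with probabilities that preserve the mean. By convexity the mean distance does not decrease. On the unit circle, the distance between the points at angles $\psi$ and $\psi'$ is
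$$\frac4\pi-\frac8\pi\sum_{r\ge1}\frac{\cos r(\psi-\psi')}{4r^2-1}.$$
Each cosine has non-negative expectation when $\psi$ and $\psi'$ are independent with the same distribution.

For sharpness put one demand point and one facility at each vertex of a regular $k$-gon inscribed in the unit circle, with $v_j=1/k$. As in the example of Theorem 2, this vector is 2-stable. Its cost is $(2/k)\cot(\pi/(2k))$, which tends to $4/\pi$. Putting every facility at the center costs 1.

Q.E.D.

We have not determined the exact ratios for product weights in dimensions below those of the examples in Theorems 1 and 2. Nor have we determined the worst ratio of the univariate search for $1<W<3$. By Theorems 1, 4 and 5(a), it lies between $W$ and $\min\{3,\;W\sqrt{2k/(k+1)}\}$.
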